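# Sample Collection with Function Approximation: Tropical Rank Decides When Realizability Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite communicating MDP, an online agent can imitate a generative model by traveling to each requested state. We ask when this remains possible in an arbitrary state space, if the agent only knows a function class $\mathcal F$ that represents the action values of some goal-reaching policy. We assume no Bellman completeness, no structure on the dynamics and no resets. We show that the answer is governed by one combinatorial parameter, the *tropical rank* $\mathrm{rk}_\alpha(\mathcal F)$ at margin $\alpha$, which is the fat-shattering dimension of the $(\min,+)$ span of $\mathcal F$. For every finite class with values in $[0,H]$ and every fixed $\alpha<1$, our algorithm serves $B$ adaptive requests in $O(BH+H\,\mathrm{rk}_\alpha(\mathcal F)\log(2|\mathcal F|/\delta))$ steps. Conversely, for every class, $\Omega(BH+H\,\mathrm{rk}_1(\mathcal F))$ steps are necessary. The same parameter determines the minimax regret of every nondegenerate finite class, up to a factor logarithmic in $|\mathcal F|$ and the number of steps. In particular, $(\min,+)$-linear realizability suffices for efficient learning, although linear realizability does not.

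## 1 Introduction

An online reinforcement learning (RL) agent must travel to a state before it can observe a transition there. A generative model, or *sampling oracle* (SO), removes this difficulty. Tarbouriech, Pirotta, Valko and Lazaric [1] showed that an SO can be simulated online. In a communicating MDP with $S$ states, $A$ actions and diameter $D$, their algorithm GOSPRL collects $B$ prescribed samples in $\widetilde O(BD+D^{3/2}S^2A)$ steps. They left open the extension beyond finite state spaces, and suggested that a goal-conditioned network could take over the navigation.

The natural hypothesis behind this suggestion is *realizability*: the function class is expressive enough to represent the time needed to reach a goal. Whether realizability is enough depends on the class. In episodic RL it is enough for state aggregation [2] and Lipschitz functions [3], but not for linear functions [4, 5]. To our knowledge, no general criterion separates these cases.

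In this paper we give such a criterion, under the assumption that the class represents the action values of some good policy. Our contributions are as follows.

- We define the tropical rank of a class at a given margin, and show that it lower bounds the cost of sample collection for *every* class (Thm. 1).
- We give an algorithm, BALSAM, whose learning cost is $O(H\,\mathrm{rk}_\alpha(\mathcal F)\log(2|\mathcal F|/\delta))$ whatever the dynamics and the numbers of states and actions (Thm. 2). This is our main result. It rests on a dimension-free centerpoint theorem (Lem. 2).
- We characterize the minimax regret class by class (Thm. 3), and exhibit new classes for which realizability alone suffices (Sect. 4.1).

**Related work.** Sample collection has been refined in episodic tabular MDPs [6] and extended to covariance requirements in episodic linear MDPs [7]. General guarantees for value-based RL add conditions on the environment, such as low Bellman rank [8], completeness with coverability [9], or determinism [10]. Our condition involves only the class. Competing with any policy whose values are representable follows [11], which treats linear state values with a simulator and few actions.

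The decision-estimation coefficient [12] and its robust version [13] describe learnability through a minimax problem over *models*. The closest combinatorial result is that of [14] for *policy* classes. Their spanning capacity characterizes agnostic learning with an SO, but does not suffice online. Our results show that no such separation occurs for value classes under our assumption.

Several ingredients have precedents. Tropical rank without a margin is due to [15]. With a margin, it is a one-sided relative of the star number [16, 17], and the sampling step in Lem. 2 is in the spirit of those works. Testing many candidate solutions from one balanced point is inspired by the fixed-point algorithm of Chen, Li and Yannakakis [18], which works in a fixed finite dimension. We also use an additive eigenvector as in nonlinear Perron–Frobenius theory [19], test supermartingales [20], and the two-state lower bound construction of [21].

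## 2 Problem Definition

We consider a reset-free MDP with a countable state space $\mathcal S$, finite action sets $\mathcal A(s)$ and an unknown kernel $p$. Countability only serves to avoid measurability remarks. We write $pV(s,a):=\sum_{s'}p(s'|s,a)V(s')$.

**Definition 1.** In round $i$, a requester names a goal set $\mathcal G_i\subseteq\mathcal S$, which may depend on the past. The agent takes *navigation steps* until its state lies in $\mathcal G_i$. The requester then chooses an action, which is executed and yields one sample. We denote by $\tau_B$ the total number of steps in the first $B$ rounds.

The agent knows a class $\mathcal F$ of functions from a feature space $\mathcal Z$ to $[0,H]$, where $H\ge2$. The class is finite unless stated otherwise. While pursuing $\mathcal G$, the agent sees, for each action at its current state, a feature $\phi_{\mathcal G}(s,a)\in\mathcal Z$ and a baseline $\beta_{\mathcal G}(s,a)\in[0,3H]$. The baseline is a known shaping term and may be zero. Dropping the index $\mathcal G$, we set for any $f:\mathcal Z\to\mathbb R$
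$$Q_f(s,a):=\beta(s,a)+f(\phi(s,a)),\qquad V_f(s):=\mathbb 1\{s\notin\mathcal G\}\min_aQ_f(s,a).$$
We say that $f$ *certifies* $\mathcal G$ with slack $\zeta\in[0,1)$ if
$$Q_f(s,a)\ge1-\zeta+pV_f(s,a)\qquad\text{for all }s\notin\mathcal G,\ a\in\mathcal A(s).\tag{1}$$

**Assumption 1.** Some unknown $f^\star\in\mathcal F$ certifies every request with slack $\zeta$.

Eq. 1 holds with $\zeta=0$ if $Q_f(s,a)$ is the expected time to reach $\mathcal G$ when playing $a$ and then following *some* stationary policy, optimal or not. It holds with slack $\zeta$ if $Q_f$ is uniformly within $\zeta/2$ of such a function. Conversely, Eq. 1 implies that the greedy policy reaches $\mathcal G$ within $4H/(1-\zeta)$ expected steps. Thus Asm. 1 replaces the communicating assumption, and $H$ replaces the diameter.

**Definition 2.** For $\alpha>0$, an *$\alpha$-minor* of size $k$ consists of $f_1,\dots,f_k\in\mathcal F$, $z_1,\dots,z_k\in\mathcal Z$ and offsets $\lambda_1,\dots,\lambda_k\in\mathbb R$ such that
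$$f_j(z_i)+\lambda_j\ \ge\ f_i(z_i)+\lambda_i+\alpha\qquad\text{for all }i\ne j.\tag{2}$$
The *tropical rank* $\mathrm{rk}_\alpha(\mathcal F)$ is the largest size of an $\alpha$-minor.

In words, after vertical shifts, each function is the lowest at its own point by a margin $\alpha$. There is a more familiar description. Let the $(\min,+)$ *span* of $\mathcal F$ be the set of all finite minima $\min_j(f_j+\lambda_j)$ with $f_j\in\mathcal F$ and $\lambda_j\in\mathbb R$.

**Lemma 1.** $\mathrm{rk}_\alpha(\mathcal F)$ equals the fat-shattering dimension of the $(\min,+)$ span of $\mathcal F$ at scale $\alpha/2$.

A large minor lets the environment hide the goal (proof in App. C).

**Theorem 1.** For every class $\mathcal F$, every $B\ge1$ and every agent, there is an instance satisfying Asm. 1 with $\zeta=0$ in which
$$\mathbb P\Big(\tau_B\ge\tfrac14H\big(B+\mathrm{rk}_1(\mathcal F)\big)\Big)\ge\tfrac12 .$$
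The MDP is communicating with diameter at most $2H$, and $Q_{f^\star}$ is exactly the action-value function of a stationary policy. The bound persists if the agent may also call an SO, each call counting as one step.

Baselines only sharpen this bound. Without them, classes with values in $[1,H]$ still require $\Omega(\mathrm{rk}_2(\mathcal F)/H)$ steps (App. C).

## 3 Online Learning for SO Simulation

We now show that large minors are essentially the only obstacle.

### 3.1 The BALSAM Algorithm

An optimistic agent follows one candidate $f$, and its failure may refute only that candidate. BALSAM (*Balanced Sampling*) instead follows the lower envelope of all candidates. It first shifts them so that many nearly touch the envelope at *every* feature.

**Lemma 2 (Balanced envelope).** Let $k:=\mathrm{rk}_\alpha(\mathcal F)$. For every probability distribution $w$ on $\mathcal F$, there are offsets $\lambda\in[0,H]^{\mathcal F}$ such that
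$$u(z):=\min_{f\in\mathcal F}\big(f(z)+\lambda_f\big),\qquad R(z):=\{f:\ f(z)+\lambda_f\le u(z)+\alpha\}$$
satisfy $w(R(z))\ge1/(4k)$ for all $z\in\mathcal Z$.

We describe the algorithm for general observed costs $c_t\in[-1,1]$, which Sect. 4.2 needs. For sample collection, $c_t:=1-\zeta$. The index $t$ counts navigation steps only, and $s'_t$ is the state reached by step $t$.

**Algorithm 1 (BALSAM).** The inputs are $\alpha,\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Set $k:=\mathrm{rk}_\alpha(\mathcal F)$, $\Lambda:=25H/\varepsilon$ and $W(f):=1$ for all $f$. The algorithm runs in phases, each of which may span several requests.

**Step 1 (Balance).** Let $w$ be $W$ normalized to sum to one. Take $\lambda,u,R$ from Lem. 2, and set all scores $L_f:=0$.

**Step 2 (Navigate).** Play $a_t\in\arg\min_aQ_u(s_t,a)$, observe $c_t$ and $s'_t$, and compute
$$\xi_t:=\frac{\Lambda+V_u(s'_t)+c_t-\alpha}{\Lambda+V_u(s_t)}.\tag{3}$$

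**Step 3 (Score).** Let $R_t:=\{f\in R(\phi(s_t,a_t)):L_f<1\}$ and $\eta_t:=1/(8k\,w(R_t))$. Add $\eta_t\log\xi_t$ to $L_f$ for each $f\in R_t$. If $w(\{f:L_f\ge1\})<1/(8k)$, return to Step 2.

**Step 4 (Reweight).** Divide each $W(f)$ by $\frac34+\frac14e^{L_f}$. If $\sum_fW(f)<\delta/|\mathcal F|$, raise an *alarm* and stop. Otherwise start a new phase at Step 1.

### 3.2 Sample Complexity Guarantee of BALSAM

**Theorem 2.** Let $\gamma:=1-\zeta-\alpha>0$ and run BALSAM with $\varepsilon=\gamma/2$. With probability at least $1-\delta$,
$$\tau_B\le\frac{11\,HB}{\gamma}+\frac{6400\,H\,\mathrm{rk}_\alpha(\mathcal F)}{\gamma^2}\log\frac{2|\mathcal F|}{\delta}$$
for every $B$ such that a single $f\in\mathcal F$ certifies $\mathcal G_1,\dots,\mathcal G_B$ with slack $\zeta$. Under Asm. 1, the bound therefore holds for all $B$ simultaneously.

**Proof idea.** Take $f\in R(\phi(s_t,a_t))$. After its shift, $f$ nearly agrees with $u$ at the current pair and lies above $u$ at every possible successor. Hence the temporal-difference error of $f$ is at least that of $u$, minus $\alpha$, whatever the transition. This comparison takes the place of Bellman completeness.

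The errors of $u$ telescope along the trajectory, so they are positive on average while the goal is not reached. By Lem. 2, each step passes this evidence on to a fraction $\Omega(1/k)$ of the weight. The total weight then decays at rate $\Omega(1/(Hk))$ per step, whereas a true certificate keeps its weight with high probability. The full proof is in App. B.

**Interpretation of Thm. 2.** For $\zeta=0$, Thm. 2 applies at every margin below one time step, and Thm. 1 applies at margin one. Apart from this change of margin, the bounds differ only by a logarithmic factor. Since Thm. 1 allows an SO, a single trajectory is in this sense as useful as a generative model, for every class. The remaining factor $\log|\mathcal F|$ cannot be removed in general.

**Lemma 3.** For all integers $k\ge2$ and $1\le B\le\min\{k,H\}/2$, there is a class with $\mathrm{rk}_\alpha(\mathcal F)\le k$ for all $\alpha$ and $\log|\mathcal F|\le B\log k$, for which every agent has $\mathbb P(\tau_B\ge HkB/32)\ge\frac12$ on some instance satisfying Asm. 1 with $\zeta=0$.

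**Beyond finite classes and Markov dynamics.** An infinite class can be replaced by a subclass that covers it within $\nu$ in sup norm. This does not increase the rank and adds $2\nu$ to the slack. Moreover, the proof uses Eq. 1 only as an inequality between conditional expectations given the past. It therefore also covers transitions chosen adversarially subject to Eq. 1, a type of model studied in the tabular episodic case in [13, 22].

## 4 Applications of BALSAM

### 4.1 Classes for Which Realizability Suffices

**Lemma 4.** For every $\alpha>0$, the following hold.

| Class | Tropical rank |
|---|---|
| (a) Any class on a finite $\mathcal Z$ | $\mathrm{rk}_\alpha\le\lvert\mathcal Z\rvert$ |
| (b) 1-Lipschitz functions on a metric space | $\mathrm{rk}_\alpha\le$ size of a largest $\alpha$-separated set |
| (c) Nondecreasing functions on a totally ordered set | $\mathrm{rk}_\alpha\le1+2H/\alpha$ |
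| (d) $f_\theta(z)=\min_{l\le d}(\theta_l+z_l)$, with $\theta,z\in[0,H/2]^d$ | $\mathrm{rk}_\alpha\le d$ |
| (e) $f_\theta(z)=H\,\mathbb 1\{\langle\theta,z\rangle=0\}$, with $\theta,z\in\mathbb F_2^d$ | $\mathrm{rk}_\alpha\le d+1$ |
| (f) $f_\theta(z)=\frac H2(1-\langle\theta,z\rangle)$, with $\theta,z$ in the unit ball of $\mathbb R^d$ | $\mathrm{rk}_{H/4}\ge e^{\Omega(d)}$ |

Items (a), (b) and (f) explain the known contrast between aggregated, Lipschitz and linear classes. The specialized analyses of [2, 3] do avoid our factor $\log|\mathcal F|$. Items (c) and (f) show that the rank is incomparable with the eluder dimension [23], which is unbounded for (c) and small for (f).

Small rank does not reduce to aggregation. Approximating (e) within $H/5$ by an aggregation, or by any $(\min,+)$-linear model, takes at least $2^{d-2}$ cells or terms (App. E). Yet Thm. 2 learns (e) at cost $\widetilde O(Hd^2)$.

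**The tabular case.** Given a bound $D$ on the diameter and fixed requirements of total size $B$, Thm. 2 yields $\widetilde O(BD+DS^2A)$ steps (App. E). In this case the general theorem recovers the bound $\widetilde O(BD+D^{3/2}S^2A)$ of [1].

**$(\min,+)$-linear values.** Class (d) is a standard approximation scheme in optimal control [24]. One may read $z_l$ as the cost of reaching landmark $l$, and $\theta_l$ as the unknown cost from there to the goal. Thm. 2, applied to a grid, gives $\widetilde O(BH+Hd^2)$ steps. This class also admits a computationally efficient algorithm.

**Lemma 5.** For class (d) under Asm. 1 with $\zeta=0$, there is an algorithm using $O(d\,|\mathcal A(s)|)$ operations at each visited state $s$ such that, with probability at least $1-\delta$, $\tau_B=O(BH+H^2d\log(2d/\delta))$ for all $B$.

### 4.2 Regret Minimization

Suppose now that there is no goal ($\mathcal G=\emptyset$), and that playing $(s,a)$ incurs an observed cost $c(s,a)\in[0,1]$.

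**Assumption 2.** There are unknown $f^\star\in\mathcal F$ and $\rho^\star\in[0,1]$ such that $\rho^\star+Q_{f^\star}\ge c+pV_{f^\star}$ at all pairs.

This holds if $Q_{f^\star}$ is a differential action-value function of any stationary policy with constant average cost $\rho^\star$. The regret is $\sum_{t\le T}c(s_t,a_t)-T\rho^\star$. Define
$$\mathcal R_T(\mathcal F):=\sup_{0<\alpha\le1}\min\Big\{\alpha T,\ \sqrt{H\,\mathrm{rk}_\alpha(\mathcal F)\,T}\Big\}.$$

**Theorem 3.** Let $T\ge1$ and $\iota:=\log(2|\mathcal F|T/\delta)\log(4T)$.

1. For every $\alpha\in(0,1]$, there is an algorithm whose regret under Asm. 2 is, with probability at least $1-\delta$, at most
$$\alpha T+O\Big(\sqrt{H\,\mathrm{rk}_\alpha(\mathcal F)\,T\,\iota}\Big).$$
For a suitable $\alpha$, its regret is $O(\mathcal R_T(\mathcal F)\sqrt\iota)$.
2. If $\mathrm{rk}_1(\mathcal F)\ge2$, every algorithm has expected regret at least $\mathcal R_T(\mathcal F)/30$ on some communicating MDP satisfying Asm. 2. In this MDP, $Q_{f^\star}$ is exactly a differential action-value function of a gain-optimal policy.

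Here no change of margin is needed, and the two bounds match up to $O(\sqrt\iota)$ for every $T$. Approximation error is not amplified either. If $Q_{f^\star}$ is within $\nu$ of the differential action values of a policy, the regret against that policy grows by at most $2\nu T$.

Part 1 also holds for episodic MDPs with horizon $H$ and a fixed initial distribution (App. D). If $\mathcal F$ represents $Q^\star$, the regret over $K$ episodes is at most $\alpha KH+O(H\sqrt{\mathrm{rk}_\alpha(\mathcal F)K\iota})$, with no further assumption.

## 5 Conclusion

Regression with a class $\mathcal F$ is governed by its fat-shattering dimension. We showed that exploration under single-policy realizability is governed, up to $\log|\mathcal F|$, by the fat-shattering dimension of its $(\min,+)$ span.

The characterization has three limits. First, our lower bounds represent the values of a good policy, which need not equal $Q^\star$. Under exact realizability of $Q^\star$, small rank is sufficient, but we do not claim that it is necessary. Second, our hard instances use many actions, as do those of [4, 5], so a smaller parameter may apply when actions are few. Third, BALSAM enumerates $\mathcal F$ and solves a fixed-point problem, so its guarantee is statistical. We give an efficient algorithm only for class (d).

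# Appendix

## A Properties of the Tropical Rank

For a minor, we write
$$u_i:=f_i(z_i)+\lambda_i,\qquad g(i,j):=f_j(z_i)+\lambda_j-u_i.\tag{4}$$
Thus $g(j,j)=0$, and $g(i,j)\ge\alpha$ for $i\ne j$. Eq. 2 implies $|\lambda_i-\lambda_j|\le H$. After a common shift, we may assume that $\lambda_i\in[0,H]$ and $u_i\in[0,2H]$.

### A.1 Proof of Lemma 1

A class shatters $z_1,\dots,z_k$ at scale $\alpha/2$ if there are levels $y_i$ with the following property. For every $I\subseteq[k]$, some member is at most $y_i$ at $z_i$ for all $i\in I$, and at least $y_i+\alpha$ for all $i\notin I$.

Given a minor, the function $\min_j(f_j+\lambda_j+\alpha\mathbb 1\{j\notin I\})$ equals $u_i+\alpha\mathbb 1\{i\notin I\}$ at $z_i$. So the span shatters the points.

Conversely, suppose the span shatters them. Take the member associated with $I=\{j\}$, and let $f_j+\lambda_j$ be a term attaining its minimum at $z_j$. This term is at most $y_j$ at $z_j$, and at least $y_i+\alpha$ at every other $z_i$. These terms satisfy Eq. 2. ∎

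### A.2 Proof of Lemma 2

Let $q:=1/(4k)$. For $\lambda\in\mathbb R^{\mathcal F}$, define
$$m_\lambda(z):=\min\big\{y:\ w(\{f:f(z)+\lambda_f\le y\})\ge q\big\},\qquad\Psi(\lambda)_f:=\sup_{z}\big(m_\lambda(z)-f(z)\big).$$
The quantile $m_\lambda(z)$ is monotone in $\lambda$ and commutes with adding a constant to $\lambda$. It is therefore 1-Lipschitz in sup norm, and so is $\Psi$. Since all functions take values in $[0,H]$, any two coordinates of $\Psi(\lambda)$ differ by at most $H$.

Hence $\lambda\mapsto\Psi(\lambda)-\min_f\Psi(\lambda)_f$ is a continuous map of $[0,H]^{\mathcal F}$ into itself. Brouwer's theorem gives $\lambda\in[0,H]^{\mathcal F}$ and a number $\chi$ such that
$$\sup_z\big(m_\lambda(z)-f(z)-\lambda_f\big)=\chi\qquad\text{for every }f\in\mathcal F.\tag{5}$$

If $\chi\le\alpha$, then $m_\lambda(z)\le u(z)+\alpha$ for all $z$. This gives $w(R(z))\ge q$, as required.

Suppose instead that $\chi>\alpha$. By Eq. 5, *every* $f$ has a point $z_f$ with $f(z_f)+\lambda_f+\alpha<m_\lambda(z_f)$. Consequently the set
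$$N(f):=\{f':\ f'(z_f)+\lambda_{f'}\le f(z_f)+\lambda_f+\alpha\}$$
has mass less than $q$.

Draw $f_1,\dots,f_{2k}$ independently from $w$, and call $i$ *isolated* if $f_j\notin N(f_i)$ for all $j\ne i$. Each index is isolated with probability at least $1-(2k-1)q>\frac12$. Some outcome therefore has more than $k$ isolated indices. With the points $z_{f_i}$ and offsets $\lambda_{f_i}$, they form an $\alpha$-minor. This contradicts the definition of $k$. ∎

## B Proof of Theorem 2

Let $\mathbb E_t$ denote expectation given the past, including $s_t$, $a_t$ and the current request. Call $f$ *valid at step $t$* if
$$Q_f(s_t,a_t)\ge\mathbb E_t[c_t+V_f(s'_t)].$$
Call step $t$ an *arrival* if $s'_t$ lies in the current goal set.

**Lemma 6.** Let $C:=1600\,Hk\,\varepsilon^{-1}\log(2|\mathcal F|/\delta)$. BALSAM satisfies the following.

1. On every trajectory and for every $n$, up to and including the step of an alarm,
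$$\sum_{t\le n}c_t\le(\alpha+\varepsilon)n+5Hb_n+C,$$
where $b_n$ is the number of arrivals in the first $n$ steps.
2. With probability at least $1-\delta$, no alarm is raised as long as some $f\in\mathcal F$ has been valid at every step.

*Proof.* Before each step, the functions with $L_f\ge1$ have mass less than $1/(8k)$. By Lem. 2, $w(R_t)>1/(8k)$, so $\eta_t\in(0,1]$. Since $V_u\in[0,5H]$, we have $\xi_t>0$ and $\log\xi_t\le(5H+1)/\Lambda\le\frac14$. A score stops changing once it reaches one, so $L_f\le\frac54$ at all times.

**Telescoping.** Write $y:=c_t-\alpha\in[-2,1]$ and $v:=V_u(s'_t)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\log\Big(1+\frac y{\Lambda+v}\Big)\ge\frac y\Lambda-\frac{10H+4}{\Lambda^2}\ge\frac{y-\varepsilon}\Lambda .$$
Therefore
$$\log\xi_t\ge\log\frac{\Lambda+V_u(s'_t)}{\Lambda+V_u(s_t)}+\frac{c_t-\alpha-\varepsilon}{\Lambda}.$$

Consider consecutive steps that use the same $u$ and contain $b$ arrivals, and put $X:=\sum_t(c_t-\alpha-\varepsilon)-5Hb$. The arrivals cut these steps into at most $b+1$ segments. On each segment the logarithms on the right telescope to at least $-5H/\Lambda$. Since $5H/\Lambda\le\frac15$,
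$$\sum_t\log\xi_t\ge\frac X\Lambda-\frac15.\tag{6}$$

**One phase.** Step 3 increases $\sum_fw(f)L_f$ by exactly $\log\xi_t/(8k)$. Apply Eq. 6 to the steps taken so far in the phase. This gives
$$\sum_fw(f)L_f\ge\frac1{8k}\Big(\frac X\Lambda-\frac15\Big).\tag{7}$$
As $L_f\le\frac54$, it follows that $X\le11k\Lambda$ at every point of every phase.

For a completed phase, we use the inequality
$$\frac1{\frac34+\frac14e^\ell}\le1-\frac14\Big(\ell+\frac15\mathbb 1\{\ell\ge1\}\Big),\qquad\ell\le2.\tag{8}$$
To verify it, put $x:=e^\ell-1\in(-1,8)$ and $\psi(x):=\frac{x}{1+x/4}-\log(1+x)$. The left side of Eq. 8 equals $1-\frac14(\ell+\psi(x))$. The derivative of $\psi$ has the sign of $x(8-x)$. Moreover, $\psi(0)=0$ and $\psi(e-1)=\frac{4(e-1)}{e+3}-1>\frac15$. This proves Eq. 8.

At the end of a phase, the functions with $L_f\ge1$ have mass at least $1/(8k)$. Their extra contribution in Eq. 8 cancels the term $-\frac15$ in Eq. 7. Hence Step 4 multiplies the total weight by at most
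$$1-\frac{X}{32k\Lambda}\le\exp\Big(-\frac X{32k\Lambda}\Big).$$

**Part 1.** The total weight starts at $|\mathcal F|$, and is at least $\delta/|\mathcal F|$ when the phase containing step $n$ begins. So the values of $X$ over the earlier phases sum to at most $32k\Lambda\log(|\mathcal F|^2/\delta)$. The current phase adds at most $11k\Lambda$. The total is at most $64k\Lambda\log(2|\mathcal F|/\delta)=C$.

**Part 2.** Let $f\in R_t$ be valid at step $t$. Since $a_t$ is greedy, the definition of $R$ gives
$$V_u(s_t)=Q_u(s_t,a_t)\ge Q_f(s_t,a_t)+\lambda_f-\alpha.$$
We also have $V_u(s'_t)\le V_f(s'_t)+\lambda_f$. Outside the goal this follows from $u\le f+\lambda_f$, and inside it from $\lambda_f\ge0$. Combining these with validity,
$$\mathbb E_t[c_t+V_u(s'_t)]-\alpha\le V_u(s_t),$$
that is, $\mathbb E_t[\xi_t]\le1$. By Jensen's inequality, $\mathbb E_t[\xi_t^{\eta_t}]\le1$.

Now fix $f$ and let $M(f):=(\frac34+\frac14e^{L_f})/W(f)$. This quantity starts at one. It is unchanged when Step 4 updates the weight and the score is reset. The set $R_t$, the number $\eta_t$ and the validity of $f$ are all determined before the transition. Thus $M(f)$, stopped just before the first step at which $f$ is invalid, is a nonnegative supermartingale.

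By Ville's maximal inequality, it exceeds $|\mathcal F|/\delta$ with probability at most $\delta/|\mathcal F|$. At an alarm, $M(f)>|\mathcal F|/\delta$ for every $f$. A union bound over $f$ concludes the proof. ∎

**From Lemma 6 to Theorem 2.** A function that certifies $\mathcal G_1,\dots,\mathcal G_B$ is valid throughout the first $B$ rounds. On the event of part 2, these rounds contain no alarm. By part 1, the number $n$ of navigation steps at any point in them satisfies $\gamma n/2\le5HB+C$. Adding the $B$ sampling steps gives the bound. ∎

## C Lower Bounds

### C.1 Proof of Theorem 1

Take a $1$-minor of size $k:=\mathrm{rk}_1(\mathcal F)$, with the notation of Eq. 4, and let $m_j:=2H-\lambda_j\in[H,2H]$.

**Construction.** The MDP $M_j$ has states $[k]\cup\{\star\}$, actions $[k]$ and initial state $1$. From every state, action $a$ leads to state $a$, except that action $j$ leads to $\star$ with probability $1/m_j$. Its diameter is at most $2H$. Every request is $\{\star\}$. The representation is
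$$\phi(s,a):=z_a,\qquad\beta(s,a):=2H-u_a,$$
and does not depend on $j$.

**Realizability.** Consider the policy that plays $j$ at states $j$ and $\star$. At a state $i\ne j$, it plays $j$ with probability $1/g(i,j)$ and $i$ otherwise. After a first action $a\ne j$, the total number of plays of $a$ has mean $g(a,j)$. A further $m_j$ expected steps then reach $\star$. The action values of this policy are thus
$$g(a,j)+m_j=2H-u_a+f_j(z_a)=Q_{f_j}(s,a),$$
also for $a=j$. Hence Asm. 1 holds with $f^\star=f_j$ and $\zeta=0$.

**Time.** Let $n:=\frac12H\max\{B,k\}$. Serving $B$ requests takes $B$ transitions into $\star$, and each step produces one with probability at most $1/H$. If $B\ge k$, Markov's inequality gives $\mathbb P(\tau_B<n)\le\frac12$.

If $k>B$, let $M_0$ be the MDP in which no action leads to $\star$. Let $N_j$ count the plays of $j$ in the first $\lfloor n\rfloor$ steps. The runs in $M_0$ and $M_j$ can be coupled to agree until the first transition into $\star$. In $M_j$, that transition occurs within these steps with probability at most $\mathbb E_0[N_j]/H$. For some $j$, this is at most $n/(kH)=\frac12$.

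The argument is unchanged if some steps are SO calls. Finally, $n\ge H(B+k)/4$. ∎

**Removing the baseline.** Suppose $\mathcal F$ takes values in $[1,H]$. From a largest $2$-minor, keep $k'\ge\mathrm{rk}_2(\mathcal F)/(2H+1)$ indices whose $u_i$ have the same integer part. For distinct kept indices,
$$f_j(z_a)-f_j(z_j)=g(a,j)+u_a-u_j\ge1.$$
Repeat the construction with these differences in place of $g$, with $m_j:=f_j(z_j)\ge1$, and with $\beta:=0$. The same coupling gives $\mathbb P(\tau_1\ge k'/2)\ge\frac12$ for some $j$.

### C.2 Proof of Lemma 3

Let $\mathcal Z:=[k]$. For each sequence $\sigma=(\sigma_0,\dots,\sigma_{B-1})$ of distinct elements of $[k]$, let $f_\sigma(\sigma_l):=H/2+l$, and let $f_\sigma:=H$ elsewhere. This class has at most $k^B$ members, and rank at most $k$ by Lem. 4(a).

The MDP has states $0,\dots,B$, starts at $0$, and is absorbed at $B$. At state $l$, the available actions are $[k]\setminus\{\sigma_0,\dots,\sigma_{l-1}\}$, with $\phi(l,a):=a$ and $\beta:=0$. Action $\sigma_l$ moves to $l+1$ with probability $1/(H/2+l)$. All other outcomes are self-loops. The requests are $\mathcal G_i:=\mathcal S\setminus\{i-1\}$, and the requester plays the smallest available action.

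At state $l<B$, the minimum of $f_\sigma$ over the available actions is $H/2+l$. Action $\sigma_l$ satisfies Eq. 1 with equality, and every other action has value at least $H/2+l+1$. So $f_\sigma$ certifies all requests.

Serving all requests requires reaching state $B$. Draw $\sigma$ uniformly. On arrival at state $l<B$, the element $\sigma_l$ is conditionally uniform on at least $k/2$ actions. By the coupling of App. C.1, the agent leaves within $kH/16$ steps with probability at most $\frac{kH}{16}\cdot\frac2k\cdot\frac2H=\frac14$.

By Markov's inequality, with probability at least $\frac12$, at least $B/2$ states each take more than $kH/16$ steps. Some fixed $\sigma$ attains this probability. ∎

## D Application: Regret Minimization

### D.1 Upper bound in Theorem 3

We search for $\rho^\star$ by repeated runs of BALSAM, each with confidence $\delta/T$. Let $C$ be the corresponding constant of Lem. 6, rounded up to an integer. Start with $\underline\rho:=0$ and $\Delta:=1$.

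Each run uses the target $\rho:=\min\{1,\underline\rho+\Delta\}$ and the costs $c_t:=c(s_t,a_t)-\rho$. It ends in one of two ways.

- If it raises an alarm, set $\underline\rho\leftarrow\underline\rho+\Delta$ and then double $\Delta$.
- If it completes $C/\Delta$ steps without an alarm, halve $\Delta$.

If $\rho\ge\rho^\star$, then $f^\star$ is valid at every step. There are at most $T$ runs. So with probability at least $1-\delta$, every alarm implies $\underline\rho+\Delta<\rho^\star$. We work on this event.

The gap $\kappa:=\rho^\star-\underline\rho$ then stays in $[0,1]$. Also, $\Delta$ is a power of two in $[1/(2T),1]$. Indeed, it is doubled only when $\Delta<1$, and halved only when $C/\Delta\le T$.

By Lem. 6, a run of length $n$ has regret at most
$$(\alpha+\varepsilon)n+C+(\Delta-\kappa)n.$$
Call $C+(\Delta-\kappa)n$ its *excess*. We charge the excess to the potential $\Phi:=8\log(\kappa+\Delta)-\log_2\Delta$.

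- After an alarm, $\kappa>\Delta$, so the excess is at most $C$. The update preserves $\kappa+\Delta$, so $\Phi$ decreases by one.
- After a completed run, the excess is $C(2-x)$ with $x:=\kappa/\Delta$. The potential decreases by
$$8\log\frac{x+1}{x+1/2}-1\ \ge\ \frac4{x+1}-1\ \ge\ 2-x.$$

Initially $\Phi\le8\log2$, and always $\Phi\ge-8\log(2T)$. A final unfinished run has excess at most $2C$. The regret is therefore at most
$$(\alpha+\varepsilon)T+C\big(8\log(4T)+2\big).$$
Take $\varepsilon:=\sqrt{H\,\mathrm{rk}_\alpha(\mathcal F)\,\iota/T}$ to obtain the first bound. If this value exceeds one, the trivial bound $T$ suffices.

For the second bound, take $\alpha:=2\mathcal R_T/T$. If $\alpha>1$, the regret is at most $T<2\mathcal R_T$. Otherwise $\alpha T>\mathcal R_T$, so the definition of $\mathcal R_T$ forces $\sqrt{H\,\mathrm{rk}_\alpha(\mathcal F)\,T}\le\mathcal R_T$. ∎

**Episodic MDPs.** Concatenate the episodes and include the stage $h\in[H]$ in the state. Suppose $f^\star\circ\phi=Q^\pi$ for a policy $\pi$ with expected episode cost $J$, and put $\rho^\star:=J/H$. In a run with target $\rho$, use the baseline $\rho(h-1)$ at stage $h$.

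Validity at stages $h<H$ follows from the Bellman equation of $\pi$. At stage $H$, it follows from $\rho H\ge J$. So $f^\star$ is valid whenever $\rho\ge\rho^\star$, which is all the proof above uses.

### D.2 Lower bound in Theorem 3

Fix $\alpha\in(0,1]$ and an $\alpha$-minor of size $k:=\mathrm{rk}_\alpha(\mathcal F)\ge2$. Let $\varepsilon:=\frac17\min\{\alpha,\sqrt{Hk/T}\}$.

**Construction.** The MDP $M_j$ has states $(y,i)\in\{0,1\}\times[k]$, actions $[k]$ and cost $y$. It starts with $y=1$. Action $a$ sets the second coordinate to $a$.

Under an action $a\ne j$, the bit $y$ flips with probability $1/(2H)$. Under action $j$, it flips with probability $(1+2\varepsilon)/(2H)$ if $y=1$, and $(1-2\varepsilon)/(2H)$ if $y=0$. With $\rho^\star:=\frac12-\varepsilon$, the next bit $y'$ satisfies
$$y-\rho^\star+H\big(\mathbb E[y']-y\big)=\varepsilon\,\mathbb 1\{a\ne j\}.\tag{9}$$
In particular, $\rho^\star$ is the optimal average cost.

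**Realizability.** Let $\phi((y,i),a):=z_a$ and $\beta((y,i),a):=Hy+2H-u_a$. Then $Q_{f_j}=Hy+g(a,j)+m_j$, where $m_j=2H-\lambda_j$.

Consider the policy that plays $j$ at $(y,j)$. At $(y,i)$ with $i\ne j$, it plays $j$ with probability $\varepsilon/g(i,j)$ and $i$ otherwise. The average of $Q_{f_j}$ under this policy is
$$V(y,i)=Hy+g(i,j)-\varepsilon\,\mathbb 1\{i\ne j\}+m_j.$$
Eq. 9 gives $\rho^\star+Q_{f_j}=c+pV$. So $Q_{f_j}$ is a differential action-value function of this policy. Since $V\ge V_{f_j}$, Asm. 2 holds.

**Regret.** Let $N_j$ count the plays of $j$. Summing Eq. 9 and using that the initial bit is one, the expected regret in $M_j$ is at least $\varepsilon(T-\mathbb E_j[N_j])$.

Let $M_0$ be the MDP in which every flip probability is $1/(2H)$. For Bernoulli laws, $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. With the chain rule, this gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le6\varepsilon^2\mathbb E_0[N_j]/H$. By Pinsker's and Jensen's inequalities,
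$$\frac1k\sum_j\mathbb E_j[N_j]\le\frac Tk+T\sqrt{\frac{3\varepsilon^2T}{Hk}}\le\frac{3T}4.$$
Some $M_j$ therefore has expected regret at least $\varepsilon T/4=\frac1{28}\min\{\alpha T,\sqrt{HkT}\}$. It remains to choose $\alpha$ nearly attaining the supremum in $\mathcal R_T$. ∎

## E Application: Specific Classes

### E.1 Proof of Lemma 4

Adding Eq. 2 for $(i,j)$ and $(j,i)$ shows that every $\alpha$-minor satisfies
$$f_j(z_i)+f_i(z_j)\ge f_i(z_i)+f_j(z_j)+2\alpha\qquad(i\ne j).\tag{10}$$

**(a), (b).** By Eq. 10, the points are distinct. For 1-Lipschitz functions, they are at distance at least $\alpha$ from each other.

**(c).** Order the points so that $z_1<\dots<z_k$. Then $u_i+\alpha\le f_{i+1}(z_i)+\lambda_{i+1}\le u_{i+1}$, and all $u_i$ lie in $[0,2H]$.

**(d).** Suppose the same coordinate attains the minimum in both $f_i(z_i)$ and $f_j(z_j)$. Using that coordinate to bound $f_j(z_i)$ and $f_i(z_j)$ contradicts Eq. 10. Hence $k\le d$.

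**(e).** Order the minor so that $\lambda_1\ge\dots\ge\lambda_k$, and let $\theta_j$ be the parameter of $f_j$. For $i<j$, Eq. 2 forces $f_j(z_i)>f_i(z_i)$. This means $\langle\theta_j,z_i\rangle=0$ and $\langle\theta_i,z_i\rangle=1$. The matrix $(\langle\theta_j,z_i\rangle)_{i,j<k}$ is triangular with unit diagonal, so $k-1\le d$.

**(f).** There are $e^{\Omega(d)}$ unit vectors with pairwise inner products at most $\frac12$. Use each as both a parameter and a point, with zero offsets. ∎

**Class (e) has no small $(\min,+)$ representation.** Suppose $f_\theta(z)$ is always within $H/5$ of $\min_{l\le m}(x_l(\theta)+y_l(z))$. Aggregation into $m$ cells is a special case of this form.

If two zeros $(\theta,z)$ and $(\theta',z')$ of $f$ share a minimizing index, then $f_\theta(z')+f_{\theta'}(z)\le4H/5$. Both terms must then vanish. So the zeros with a given index lie in a product set on which the inner product is constant.

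The differences within its two factors span orthogonal subspaces, so this set has at most $2^d$ elements. There are at least $2^{2d-2}$ zeros, hence $m\ge2^{d-2}$.

### E.2 The tabular case

Take $\phi(s,a):=(s,a)$, $\beta:=0$ and $H:=\lceil2D\rceil+1$. For a deterministic policy $\pi$ and a map $v:\mathcal S\to\{0,\dots,H-1\}$, let $f(s,a):=v(s)$ if $a=\pi(s)$, and $f(s,a):=H$ otherwise. This class has at most $(HA)^S$ members and rank at most $SA$.

In each round, request the set of states that still need a sample. These sets are nested, so all of them contain some state $s^\circ$ of the last one. Let $\pi$ be a shortest-path policy to $s^\circ$, with expected hitting times $h$, and let $v:=\lceil2h\rceil$. For $s\ne s^\circ$,
$$v(s)\ge2+2\,ph(s,\pi(s))\ge1+pv(s,\pi(s)).$$
The other actions satisfy Eq. 1 because $H\ge1+\max v$. This member of the class certifies all requests, and Thm. 2 with $\alpha=\frac12$ gives $\widetilde O(BD+DS^2A)$.

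### E.3 Proof of Lemma 5

The algorithm raises optimistic estimates in small increments, in the manner of delayed Q-learning [25]. Set $\alpha:=\frac12$, $\varepsilon:=\frac14$, $\Lambda:=100H$ and $c_t:=1$. Maintain a vector $\hat\theta\in\mathbb R^d$ and scores $L_1,\dots,L_d$, all initially zero.

At each navigation step, act greedily for $u:=f_{\hat\theta}$. Let $l$ be a coordinate attaining the minimum in $u(\phi(s_t,a_t))$, and add $\log\xi_t$ from Eq. 3 to $L_l$. If $L_l\ge\log(d/\delta)$, increase $\hat\theta_l$ by $\frac12$ and reset $L_l$ to zero.

**Optimism.** Let $\theta^\star$ be the parameter of $f^\star$. Coordinate $l$ can first break the inequality $\hat\theta\le\theta^\star$ only from the unique grid value in $(\theta^\star_l-\frac12,\theta^\star_l]$. While it has that value and $\hat\theta\le\theta^\star$, every step assigned to $l$ satisfies
$$V_u(s_t)\ge Q_{f^\star}(s_t,a_t)-\tfrac12,\qquad V_u(s'_t)\le V_{f^\star}(s'_t).$$
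Hence $\mathbb E_t[\xi_t]\le1$ at these steps. Ville's inequality and a union bound over $l$ show that $\hat\theta\le\theta^\star$ at all times, with probability at least $1-\delta$.

**Time.** On that event there are at most $dH$ increases, and no score exceeds $\log(d/\delta)+1$. Apply Eq. 6 to each of the at most $dH+1$ intervals on which $\hat\theta$ is constant. After $n$ navigation steps within the first $B$ rounds,
$$\frac{n/4-5HB}{100H}-\frac{dH+1}5\ \le\ \sum_{t\le n}\log\xi_t\ \le\ d(H+1)\big(\log(d/\delta)+1\big).$$
Thus $n=O(BH+H^2d\log(2d/\delta))$, and $\tau_B$ obeys the same bound. ∎
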